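# Uniform Performance in Multichannel Blind Deconvolution: A Polynomial-Time Algorithm for All Invertible Rational Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In instantaneous source separation there are algorithms whose accuracy does not depend on the mixing matrix. We prove a counterpart for noise-free convolutive mixtures. Let $n$ mutually independent i.i.d. sources, with exponential tails and kurtoses bounded away from zero, drive a square linear system of order at most $r$ whose transfer matrix is not identically singular. Nothing is assumed about the poles, zeros, conditioning or initial state. From $T$ samples, a randomized algorithm recovers every source, up to order, sign and delay, with a *total* squared error polynomial in $n$, $r$ and $\log T$. It uses polynomially many exact real operations. The guarantee holds on a single event of high probability for the sources, common to all channels. The mean square error is thus of order $1/T$ up to logarithmic factors, and the order $1/T$ cannot be improved. The proof rests on two invariances of families of demixing filters, a spectral initialization that tolerates arbitrary low-rank corruption, and a stability analysis of a fixed-point rule on subband filters.

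**Keywords:** blind deconvolution, independent component analysis, equivariance, FIR filter, nonminimum phase system, global convergence, sample complexity

## 1. Introduction

Independent component analysis (ICA) recovers independent sources from an unknown invertible mixture [2]. One of its most useful properties is *uniform performance*. Mixing matrices form a group, and an algorithm that respects this group does as well on a nearly singular mixture as on an orthogonal one [3, 4]. Polynomial-time algorithms and finite-sample rates are also known for this problem [5, 6].

The theory of convolutive mixtures is less complete. The classical contrast functions [7–9] and the natural gradient method [10] are analyzed with infinitely long demixing filters, and finite equalizers can converge to wrong solutions [11]. Statistical results for nonminimum phase models are mostly asymptotic and concern a fixed channel. They typically exclude roots on the unit circle [12, 13]. Global guarantees have been obtained for sparse inputs, under conditions on the filter [14, 15] or with a fully observed state [16]. Polynomial-time identification of general state-space models has been achieved with observed inputs and well-conditioned systems [17].

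Zhang, Cichocki and Amari [1] sought to carry uniform performance over to finite impulse response (FIR) filters. They made the causal FIR filters into a Lie group by truncating products, derived its natural gradient, and gave local stability conditions. Their equivariance refers to the truncated product, whereas the outputs depend on the whole product. They also observed that two-sided FIR filters, which nonminimum phase channels require, are not closed under multiplication or inversion. This leaves a basic question. Can a finite computation on a finite record deconvolve all channels of a given order with the same accuracy?

In this paper we show that it can, up to a factor polynomial in the dimensions and in $\log T$. We assume a noise-free, square, invertible system of bounded order, and independent i.i.d. sources with exponential tails and nonzero kurtoses of either sign. The system may be nonminimum phase, unstable or arbitrarily ill conditioned. It may have poles and zeros on the unit circle, and it may even be chosen after the sources have been drawn. The total squared error of each recovered source is at most $C(nr\log T)^c$ (Theorem 4). To our knowledge, no polynomial-time algorithm was previously known to reach even a small constant mean square error over this class.

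We replace the group law by two approximate invariances. First, a channel of order $r$ changes the space of outputs of all FIR demixers in at most $2r$ dimensions. This leads to a global initialization. Second, it changes the complexity of a subband demixer by only $O(r^2\log T)$. This leads to a learning rule with the nearly optimal rate.

Several ingredients come from earlier work. The first invariance is a multichannel form of an observation of Claerbout and Robinson on least-squares inverse filters [18]. Polynomial models of a frequency response and its transient are used in the local polynomial method [19], and segmentation by dynamic programming is due to Bellman [20]. The initialization builds on joint diagonalization of cumulant slices [21]. Recovery of most components of a corrupted tensor from random slices appears in [22], and we use the Frobenius-norm Lipschitz estimate of [23]. The cubic update is that of the super-exponential method [8] and of FastICA [24].

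## 2. Problem Formulation

The sources $s_j(k)$, $1\le j\le n$, $k\in\mathbb Z$, are real and independent, and their distributions depend only on $j$. For a known constant $K$ we assume

$$E s_j=0,\qquad E s_j^2=1,\qquad E e^{|s_j|/K}\le2,\qquad |\kappa_j|\ge 1/K, \tag{1}$$

where $\kappa_j=Es_j^4-3$. A record $\mathbf x(0),\dots,\mathbf x(T-1)\in\mathbb R^n$, $T\ge2$, is a *mixture of order $r\geq1$* if there are real matrices and states $\boldsymbol\xi(k)\in\mathbb R^r$ such that

$$\boldsymbol\xi(k+1)=\mathbf A\boldsymbol\xi(k)+\mathbf B\mathbf s(k),\qquad \mathbf x(k)=\mathbf C\boldsymbol\xi(k)+\mathbf D\mathbf s(k), \tag{2}$$

and $\mathbf H(z)=\mathbf D+\mathbf C(z\mathbf I-\mathbf A)^{-1}\mathbf B$ satisfies $\det\mathbf H\not\equiv0$. The realization need not be minimal, so $r$ is only an upper bound. The initial state is arbitrary and may depend on the sources. The task is to recover the sources from the record, up to order, sign and delay.

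We count arithmetic operations, elementary functions, Hermitian eigendecompositions and Gaussian random numbers, all in exact arithmetic.

Put $\ell=\lceil\log_2T\rceil$. The letter $C$ denotes constants that depend only on $K$. The letter $\Lambda$ denotes quantities of the form $C(nr\ell)^c$ with an absolute exponent $c$. Both may change from line to line, while subscripted symbols are fixed. Until Section 6 we assume that $T$ exceeds a sufficiently large $\Lambda$.

A *window* is an interval $I=[k_0,k_0+t)$ of integers. On it, $\hat E$ denotes the time average, $\langle u,v\rangle=\hat E\,u\bar v$ and $\|u\|^2=\langle u,u\rangle$. The cyclic advance on $I$ is $\sigma$, and

$$\hat u(z)=t^{-1/2}\sum_{k=0}^{t-1}u(k_0+k)z^{-k},\qquad z^t=1 .$$

Euclidean and Frobenius norms are written $|\cdot|$. For a length $L$, the vectors $\mathbf S(k),\mathbf X(k)\in\mathbb R^{d}$, $d=nL$, stack $\mathbf s(k+p)$ and $\mathbf x(k+p)$ for $0\le p<L$. A Greek index such as $\alpha$ denotes a pair consisting of a source and a time or lag.

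The next two lemmas are proved in the Appendix.

**Lemma 1.** *Let $m\le4$. Let $f_{i,\alpha}$ be polynomials of degree at most 4, with coefficients bounded by $C$ and $Ef_{i,\alpha}(s_\alpha)=0$. For deterministic coefficients $\mathbf c$, let*

$$Y=\sum_{\alpha_1,\dots,\alpha_m\ \mathrm{distinct}}c_{\alpha_1\cdots\alpha_m}\prod_{i=1}^m f_{i,\alpha_i}(s_{\alpha_i}).$$

*Then $(E|Y|^\nu)^{1/\nu}\le C\nu^{18}|\mathbf c|$ for $\nu\ge2$. Hence, outside an event of probability $T^{-3}$, any prescribed $e^{\Lambda}$ such forms all satisfy $|Y|\le\Lambda|\mathbf c|$.*

**Lemma 2.** *Outside an event of probability $O(T^{-3})$, the following hold for all windows $I\subset[0,2T)$ and all $L\le t$.*

- *(S1) $|s_j(k)|\le C\ell$ for $|k|\le5T$, and $|\hat s_j(z)|\le\Lambda_0$. Moreover $|\langle s_i,\sigma^ps_j\rangle|\le\Lambda_0/\sqrt t$ unless $i=j$ and $p\equiv0 \pmod t$.*
- *(S2) The average over $I$ of each monomial of degree at most 8 in $\mathbf S(k)$ is within $\Lambda_0\sqrt{L/t}$ of its expectation.*
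- *(S3) $\big||\mathbf S(k)|^2-d\big|\le\Lambda_0\sqrt d$ for $k\in I$.*

## 3. Geometrical Structures of Demixing Filters

The results of this section are deterministic and hold for every mixture of order $r$.

### 3.1. FIR Demixers

**Lemma 3.** *There is a subspace $V\subset\mathbb R^d$ of codimension at most $2r$ with the following property. For each $\mathbf v\in V$ there is a $\mathbf w$ such that $\mathbf v^T\mathbf S(k)=\mathbf w^T\mathbf X(k)$ for all $0\le k\le T-L$.*

*Proof.* By (2), $\mathbf X(k)=\mathcal O\boldsymbol\xi(k)+\mathcal T\mathbf S(k)$, where $\mathcal O$ has $r$ columns and $\mathcal T$ is block Toeplitz. Take an input in $\ker\mathcal T$ and apply it from the zero state. If its final state is zero, its extension by zeros gives zero output forever. Since $\det\mathbf H\not\equiv0$, the input is then zero. The final state therefore embeds $\ker\mathcal T$ in $\mathbb R^r$. Consequently $V=\{\mathcal T^T\mathbf w:\mathcal O^T\mathbf w=0\}$ has codimension at most $2r$. ∎

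Let $\mathbf P$ be the orthogonal projection onto $V$, and $\mathbf Q=\mathbf I-\mathbf P$. Then

$$\sum_\alpha|\mathbf Q\mathbf e_\alpha|^2\le2r. \tag{3}$$

Thus FIR demixers reproduce each source at most delays with mean square error $O(r/L)$, even if the channel has no stable inverse.

### 3.2. Subband Demixers

Fix a window in $[0,T)$. A *band* is a set $\{e^{2\pi i l/t}\}$ with $l$ ranging over a subinterval of $[0,t)$. Let $\mathcal C_N(\mathbf x)$ be the set of complex signals $u$ for which the $t$-th roots of unity can be partitioned into at most $N$ bands, on each of which

$$\hat u(z)=\mathbf q(z)\hat{\mathbf x}(z)+q_0(z). \tag{4}$$

Here the row vector $\mathbf q$ and the scalar $q_0$ are polynomials of degree at most $N$ that depend on the band. Define $\mathcal C_N(\mathbf s)$ in the same way. It is a finite union of subspaces, each of which contains every $s_j$.

A nearest point of $\mathcal C_N(\mathbf x)$ to a given signal can be found in polynomial time. One solves a least-squares problem on each of the $O(t^2)$ bands and selects the partition by dynamic programming.

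We now compare the two families. Transforming (2) on the window gives

$$\begin{bmatrix}z\mathbf I-\mathbf A&-\mathbf B\\ \mathbf C&\mathbf D\end{bmatrix}\begin{bmatrix}\hat{\boldsymbol\xi}\\ \hat{\mathbf s}\end{bmatrix}=\begin{bmatrix}z\boldsymbol\beta\\ \hat{\mathbf x}\end{bmatrix},\qquad \boldsymbol\beta=\frac{\boldsymbol\xi(k_0)-\boldsymbol\xi(k_0+t)}{\sqrt t}.$$

Put $a(z)=\det(z\mathbf I-\mathbf A)$. The determinant of the block matrix is $b=a\det\mathbf H$. Both $a$ and $b$ are nonzero polynomials of degree at most $r$. Multiplying by adjugate matrices, we obtain

$$a\hat{\mathbf x}=\mathbf R_1\hat{\mathbf s}+\boldsymbol\rho_1,\qquad b\hat{\mathbf s}=\mathbf R_2\hat{\mathbf x}+\boldsymbol\rho_2, \tag{5}$$

where $\mathbf R_i$ and $\boldsymbol\rho_i$ are polynomials of degree at most $r+1$.

Let $\zeta$ be a root of $a$. A point of the unit circle at angular distance $\theta$ from $\arg\zeta$ has distance at least $\theta/\pi$ from $\zeta$. Cut the circle at the angular distances $t^{-1}(1+1/(4\pi r))^i$, $i\ge0$, on both sides of $\arg\zeta$. Each resulting band is a single point, or has diameter at most $1/(4r)$ times its distance from $\zeta$.

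The common refinement over all roots of $a$ has $O(r^2\ell)$ bands. On each of these that is not a single point, and for any $z_0$ in it,

$$|a(z)/a(z_0)-1|\le(1+1/(4r))^r-1<1/2 .$$

Hence the polynomial $\psi=a(z_0)^{-1}\sum_{i<\ell}(1-a/a(z_0))^i$ has degree at most $r\ell$ and satisfies $|1-\psi a|\le1/T$ on the band.

Given $u\in\mathcal C_N(\mathbf x)$, refine its partition by these bands. Put $\hat u'=\hat u$ on single points and $\hat u'=\psi a\hat u$ elsewhere. By (5), $u'$ has the form (4) with $\hat{\mathbf s}$ in place of $\hat{\mathbf x}$, and with degrees at most $N+r\ell+r+1$. Also $\|u'-u\|\le\|u\|/T$. The same argument with $b$ exchanges the roles of $\mathbf x$ and $\mathbf s$. We have proved the following substitute for equivariance.

**Theorem 1.** *There is an integer $N_0=O(r^2\ell)$, independent of the channel, such that every $u\in\mathcal C_N(\mathbf x)$ is within $\|u\|/T$ of $\mathcal C_{N+N_0}(\mathbf s)$, and every $u\in\mathcal C_N(\mathbf s)$ is within $\|u\|/T$ of $\mathcal C_{N+N_0}(\mathbf x)$.*

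## 4. Global Initialization

Fix $0<\varepsilon\le1/100$ and put $\eta=2^{-17}\varepsilon$. Let $L=\lceil\Lambda\varepsilon^{-8}\rceil$ with $\Lambda$ sufficiently large. Let $I$ be a window of length $t\ge d^{60}$ such that $I+[0,L)\subset[0,T)$. We assume (S1)–(S3). The errors in (S2) are then at most $d^{-20}$, and $|\mathbf S(k)|^2\le3d/2$.

### 4.1. Cumulant Tensor

Center the components of $\mathbf X$ on $I$. If necessary, enlarge their span to a $d$-dimensional space of centered signals. Let the components of $\mathbf Z(k)\in\mathbb R^d$ be an orthonormal basis of this space, so that $\hat E\mathbf Z=0$ and $\hat E\mathbf Z\mathbf Z^T=\mathbf I$. The algorithm computes

$$\mathcal K=\hat E\big[1_G\,\mathrm{He}_4(\mathbf Z)\big],\qquad G=\{k:|\mathbf Z(k)|^2\le3d\}. \tag{6}$$

Here $\mathrm{He}_m$ is the Hermite tensor. Its entry with indices $\alpha_1,\dots,\alpha_m$ is the product, over the distinct indices, of the monic Hermite polynomials whose degrees are their multiplicities. It commutes with orthogonal changes of coordinates. By independence, $E\,\mathrm{He}_4(\mathbf S)=\sum_\alpha\kappa_\alpha\mathbf e_\alpha^{\otimes4}$.

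All later steps are invariant in distribution under a change of the orthonormal basis, so we may choose the basis for the analysis. By Lemma 3, the space contains the centered signals $\mathbf v^T\mathbf S$, $\mathbf v\in V$. Choose $\mathbf P\mathbf Z$ to be their symmetric orthonormalization. By (S2),

$$\max_k|\mathbf P\mathbf Z(k)-\mathbf P\mathbf S(k)|\le Cd^{-18}. \tag{7}$$

The remainder $\boldsymbol\zeta=\mathbf Q\mathbf Z$ has at most $2r$ centered orthonormal coordinates $\zeta_a$. Nothing else is known about them. For instance, they may be explosive transients.

**Lemma 4.** *Let $\mathcal K'$ be $\mathcal K$ with $\mathbf P$ applied to its first two indices. Then*

$$\Big|\mathcal K'-\sum_\alpha\kappa_\alpha(\mathbf P\mathbf e_\alpha)^{\otimes2}\otimes\mathbf e_\alpha^{\otimes2}\Big|^2\le Cr^2\sqrt d .$$

*Proof.* If $k\notin G$, then $|\boldsymbol\zeta(k)|^2>d$. Hence $\hat E1_{G^c}\le2r/d$. By (7), replacing $\mathbf P\mathbf Z$ by $\mathbf P\mathbf S$ inside $\mathrm{He}_4$ changes (6) by less than $1$, and we make this replacement.

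For a tensor $\Theta$ of order $m$ and unit norm, put $Y_m=\langle\Theta,\mathrm{He}_m(\mathbf S)\rangle$. We claim that

$$\hat EY_2^4\le C,\qquad \hat E(Y_3-EY_3)^2\le C,\qquad |EY_3|\le C\sqrt d,\qquad \hat EY_4^2\le Cd. \tag{8}$$

To see this, expand $Y_m$ in products of scalar Hermite polynomials at distinct indices. Only those of degrees 3 and 4 can have nonzero mean. Subtracting these means produces a constant in $Y_3$, and a constant and a linear form in $Y_4$. By the Cauchy–Schwarz inequality, their coefficient norms are at most $C\sqrt d$. All other terms are forms of Lemma 1 with coefficient norm at most $C$. This proves (8) with $E$ in place of $\hat E$. The polynomials being averaged have degree at most 8 and coefficient sums at most $Cd^4$. So (S2) gives (8), simultaneously for all $\Theta$.

We bound the blocks of $\mathcal K'$ by pairing their $V$ indices with an arbitrary unit tensor $\Theta$.

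- The block with four indices in $V$ differs from $\sum\kappa_\alpha(\mathbf P\mathbf e_\alpha)^{\otimes4}$ by at most $1+\sup_\Theta|\hat E1_{G^c}Y_4|\le C\sqrt r$.
- A block with one index $a$ in $V^\perp$ gives $\hat E[1_G\zeta_aY_3]$. Since $\hat E\zeta_a=0$, we have $|\hat E1_G\zeta_a|\le\sqrt{2r/d}$. By (8), the block has norm at most $C\sqrt r$.
- A block with two indices $a,b$ in $V^\perp$ gives $\hat E[FY_2]$, where $F=1_G(\zeta_a\zeta_b-\delta_{ab})$. Here $\hat E|F|\le2$ and $|F|\le4d$. Hölder's inequality with exponents $4/3$ and $4$ bounds the block by $Cd^{1/4}$.

The squares of these bounds sum to at most $Cr^2\sqrt d$. Finally, replacing the last two factors $\mathbf P\mathbf e_\alpha$ by $\mathbf e_\alpha$ costs at most $C\sqrt r$. This follows from (3), because $\mathbf c\mapsto\sum c_\alpha(\mathbf P\mathbf e_\alpha)^{\otimes2}$ is a contraction. ∎

### 4.2. Joint Spectral Cells

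Draw 24 independent $d\times d$ matrices $\boldsymbol\Gamma_i$ with standard Gaussian entries. Contracting the last two indices of $\mathcal K$ with $\boldsymbol\Gamma_i$ gives a symmetric matrix $\mathbf M_i$. We compare it with $\mathbf M_i^0=\mathrm{diag}(\kappa_\alpha\Gamma_{i,\alpha\alpha})$.

By Lemma 4 and Gaussian concentration, with probability $1-O(T^{-5})$,

$$|\mathbf P(\mathbf M_i-\mathbf M_i^0)\mathbf P|^2\le Cr^2\sqrt d\,\ell\qquad\text{for all }i .$$

The rest of $\mathbf M_i-\mathbf M_i^0$ may be large, but its rank is at most $4r$. Apply the Cayley transform $\chi(\mu)=(1+i\mu)/(1-i\mu)$. By the resolvent identity, it is 2-Lipschitz in the Frobenius norm and does not increase the rank of a difference. Its values are unitary. Therefore

$$|\chi(\mathbf M_i)-\chi(\mathbf M_i^0)|^2\le Cr^2\sqrt d\,\ell. \tag{9}$$

Put $m=\lceil d^{1/8}\rceil$. For $l\in\mathbb Z/m\mathbb Z$, let $\delta_l(\mu)$ be the distance from $(m/\pi)\arctan\mu$ to $l$ in $\mathbb R/m\mathbb Z$. Define $\omega_l=\cos(\pi\delta_l/2)$ where $\delta_l<1$, and $\omega_l=0$ elsewhere. Then

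$$\sum_l\omega_l^2=1,\qquad \sum_l|\omega_l(\mu)-\omega_l(\mu')|^2\le Cm^2|\chi(\mu)-\chi(\mu')|^2 .$$

The second inequality also holds for symmetric matrices. Indeed, if $\mathbf M$ and $\mathbf M'$ have eigenpairs $(\mu_a,\mathbf u_a)$ and $(\mu'_b,\mathbf u'_b)$, then for any function $g$,

$$|g(\mathbf M)-g(\mathbf M')|^2=\sum_{a,b}|g(\mu_a)-g(\mu'_b)|^2(\mathbf u_a^T\mathbf u'_b)^2 .$$

For each *cell* $\lambda\in(\mathbb Z/m\mathbb Z)^{24}$ the algorithm computes

$$\mathbf F_\lambda=\omega_{\lambda_1}(\mathbf M_1)\cdots\omega_{\lambda_{24}}(\mathbf M_{24}).$$

There are $O(d^3)$ cells. Define the diagonal matrix $\mathbf F^0_\lambda$ in the same way from the $\mathbf M_i^0$. Replace one factor at a time, and sum over the indices of the other factors using $\sum_l\omega_l^2=1$. With (9), this gives

$$\sum_\lambda|\mathbf F_\lambda-\mathbf F^0_\lambda|^2\le Cr^2d^{3/4}\ell. \tag{10}$$

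An index $\alpha$ *occupies* a cell $\lambda$ if $(\mathbf F_\lambda^0)_{\alpha\alpha}\ne0$. It occupies at most $2^{24}$ cells, and the squares of these entries sum to 1. So it has a *main cell* in which its entry is at least $2^{-12}$.

Order the indices, and call an index *late* if it shares a cell with an earlier one. The variables $\arctan(\kappa_\alpha\Gamma_{i,\alpha\alpha})$ are independent, with densities at most $C$. Given the variables of the earlier indices, $\alpha$ is late with probability at most $d(C/m)^{24}\le Cd^{-2}$. With probability at least $1-T^{-5}$, there are thus at most $5\ell$ late indices.

Call a cell *spoiled* if $|\mathbf F_\lambda-\mathbf F_\lambda^0|>\eta$, or if it is occupied by a late index, or if it is occupied by an index with $|\mathbf Q\mathbf e_\alpha|>\eta$. By (3), (10) and the choice of $L$, the number of spoiled cells is at most

$$Cr^2d^{3/4}\ell/\eta^2\le L/4 .$$

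Indices that are not late occupy disjoint sets of cells. Hence each source has at least $L/2$ distinct unspoiled main cells.

Whenever the largest singular value of $\mathbf F_\lambda$ is at least $2^{-13}$, the algorithm takes a corresponding left singular vector $\mathbf v$ and lists the *candidate* $\mathbf v^T\mathbf Z$. Every unspoiled main cell yields a candidate.

Suppose that an unspoiled cell yields a candidate. It is then occupied by exactly one index $\alpha=(j,p)$, and $|\mathbf v\mp\mathbf e_\alpha|\le2^{14}\eta$. By (7), $\|Z_\alpha-S_\alpha\|\le4\eta$. Also $S_\alpha$ differs from $\sigma^ps_j$ at no more than $L$ times, so $\|S_\alpha-\sigma^ps_j\|\le\eta$. The candidate is therefore within $\varepsilon/4$ of $\pm\sigma^ps_j$.

### 4.3. Selection of Sources and Delays

Use the pseudometric $\min_{\pm,p}\|u\mp\sigma^pv\|$. Distinct sources are at distance at least 1, by (S1) and (S2). Keep the candidates that have at least $L/2$ candidates within distance $\varepsilon/2$, counting multiplicities.

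Every candidate from an unspoiled main cell is kept. Every kept candidate has a neighbor from an unspoiled cell, so it is within $3\varepsilon/4$ of a source. A maximal $1/2$-separated set of kept candidates thus contains exactly one signal $y$ for each source.

The delay of $y$ must still be reduced to a bound that is independent of $\varepsilon$. Put

$$L_0=\lceil201r+32r\Lambda_0^2\rceil\le L,$$

and let $U$ be the span on $I$ of the signals $x_i(\cdot+p)$, $0\le p<L_0$. Say that a cyclic shift $p$ *passes* if the projection of $\sigma^py$ onto $U$ has norm at least $1/2$. The algorithm finds a cyclic interval $[p_*,p_*+L_0)$ with the most passing shifts and returns $\sigma^{p_*+L_0}y$.

For the analysis, relabel the shifts so that $y$ is within $3\varepsilon/4$ of $\pm s_j$. Apply Lemma 3 with length $L_0$. It gives an orthogonal decomposition $U=U_0\oplus U_1$ with $\dim U_1\le2r$, where $U_0$ lies in the span of the $s_i(\cdot+p)$, $0\le p<L_0$.

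By (3), all but $200r$ shifts $p\in[0,L_0)$ have $|\mathbf Q\mathbf e_{(j,p)}|\le1/10$, and these pass. For a shift outside $[0,L_0)$, (S1) and (S2) show that the projection of $\sigma^ps_j$ onto $U_0$ has norm at most $1/10$. Such a shift can pass only if the projection of $\sigma^ps_j$ onto $U_1$ has norm at least $1/4$. By Parseval's identity,

$$\sum_p|\langle\sigma^ps_j,u\rangle|^2\le\max_z|\hat s_j(z)|^2\|u\|^2\le\Lambda_0^2\|u\|^2 .$$

Hence at most $32r\Lambda_0^2$ outside shifts pass. The chosen interval must therefore meet $[0,L_0)$, which means $0<p_*+L_0<2L_0$. Replacing the cyclic shift of $s_j$ by the ordinary shift costs less than $\varepsilon/4$. We arrive at the following theorem.

**Theorem 2.** *Assume (S1)–(S3), and let $\varepsilon$, $L$ and $I$ be as above. For every mixture of order $r$, with probability $1-O(T^{-5})$ over the Gaussian matrices, the procedure returns signals $y_1,\dots,y_n$ such that*

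$$\|y_j\mp s_{\pi(j)}(\cdot+\tau_j)\|\le\varepsilon,\qquad 0\le\tau_j\le2L_0,$$

*for some permutation $\pi$. It takes polynomially many operations in $T$.*

## 5. Learning Algorithm and Its Stability

### 5.1. Learning Rule

Each output of Theorem 2 is refined separately. Suppose that it approximates $s_j(\cdot+\tau)$. Advancing the $j$-th source by $\tau$ does not change the law of $\mathbf s$. After a delay line is added to the state, $\mathbf x$ is a mixture of order $r+2L_0$ of the advanced sources. We may therefore take $\tau=0$ in the analysis.

Let $N_0$ be given by Theorem 1 for this larger order. Put $N=N_0+1$ and $N'=N+N_0$. These numbers are at most $\Lambda$ and do not depend on $\varepsilon$ or $L$.

Let $f(y)=y^3-3y$ and $\mu=Ef(s_j)$. We use the identities $Ef'(s_j)=0$ and $Es_jf(s_j)=\kappa_j$. For a window $I$ of length $t$, let $I^\circ$ be obtained by removing $\lceil t/(10\ell)\rceil$ points from each end.

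The algorithm first replaces the given signal by a nearest point of $\mathcal C_N(\mathbf x)$ and normalizes it. It then repeats the following step $\ell$ times.

1. On $I^\circ$, compute $F=f(\mathrm{Re}\,y)-\hat Ef(\mathrm{Re}\,y)$.
2. On $I^\circ$, find a nearest point $v$ of $\mathcal C_N(\mathbf x)$ to $F$.
3. Replace $y$ by $v/\|v\|$ and $I$ by $I^\circ$.

The window shrinks because the terms $q_0$ in (4) can concentrate near its ends.

### 5.2. Stability

The same data are used in every step, so we need estimates that are uniform over $\mathcal C_{N'}(\mathbf s)$. The following lemma involves only the sources. It is proved in the Appendix.

**Lemma 5.** *Fix $j$. To each window one can attach a finite set of real "basic signals", including the constant 1, with the following properties. Outside an event of probability $O(T^{-3})$, for all windows $I\subset[0,T)$ of length $t\ge\Lambda$:*

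1. *Every $w\in\mathcal C_{N'}(\mathbf s)$ satisfies $\mathrm{Re}\,w=\gamma s_j+\sum c_i\varphi_i$, where the $\varphi_i$ are basic and $|\gamma|+\sum|c_i|\le\Lambda\|w\|$.*
2. *Every basic signal $\varphi$ of $I$ satisfies $\|\varphi\|\le\Lambda$ and $\max_{I^\circ}|\varphi|\le\Lambda$.*
3. *The quantities $\langle s_j,\varphi\rangle$, $\langle f(s_j)-\mu,\varphi\rangle$, $\|s_j\|^2-1$ and $\langle f(s_j)-\mu,s_j\rangle-\kappa_j$ have modulus at most $\Lambda/\sqrt t$.*
4. *For basic signals $\varphi$ of $I$ and $\varphi'$ of $I^\circ$, we have $|\langle f'(s_j)\varphi,\varphi'\rangle_{I^\circ}|\le\Lambda/\sqrt t$.*

Let $\Omega$ be the event that Lemma 2 holds, and that Lemma 5 holds for every $j$ and every advance $0\le\tau\le2L_0$. Then $\Pr(\Omega)\ge1-1/T$. We work on $\Omega$ and write $s=s_j$.

Since $f$ is odd, we may suppose that $y$ is near $+s$. Let $y\in\mathcal C_N(\mathbf x)$ have unit norm on $I$, and put

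$$e=\|y-s\|\le1,\qquad \theta=e^2+t^{-1/2}.$$

By Theorem 1, $y-s$ is within $1/T$ of $\mathcal C_{N'}(\mathbf s)$. Hence

$$\mathrm{Re}\,y-s=\gamma s+u+\rho,\qquad u=\sum c_i\varphi_i,$$

where $|\gamma|+\sum|c_i|\le\Lambda(e+1/T)$ and $\max|\rho|\le\sqrt t/T\le\theta$.

The normalization reads $1=\|s\|^2+2\langle s,\mathrm{Re}\,y-s\rangle+e^2$. Together with part 3 of Lemma 5, it improves the bound on $\gamma$ to $|\gamma|\le\Lambda\theta$. By part 2, $|u|\le\Lambda(e+1/T)$ on $I^\circ$. Taylor's formula therefore gives, pointwise on $I^\circ$,

$$f(\mathrm{Re}\,y)=f(s)+f'(s)u+O(\Lambda\theta). \tag{11}$$

From now on, inner products refer to $I^\circ$. By (11) and parts 2–4,

$$|\langle f(\mathrm{Re}\,y)-\mu,\varphi'\rangle|\le\Lambda\theta$$

for every basic signal $\varphi'$ of $I^\circ$. Taking $\varphi'=1$ shows that $F=f(\mathrm{Re}\,y)-\mu+O(\Lambda\theta)$.

Put $c=\langle F,s\rangle/\|s\|^2$ and $R=F-cs$. Then $c=\kappa_j+O(\Lambda(e+t^{-1/2}))$. For $e\le1/\Lambda$ and $t\ge\Lambda$, we thus have $1/(2K)\le|c|\le C$. Moreover $\|R\|\le\Lambda$, $\langle R,s\rangle=0$ and $|\langle R,\varphi'\rangle|\le\Lambda\theta$. Part 1 now yields

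$$|\mathrm{Re}\langle R,w\rangle|\le\Lambda\theta\|w\|\qquad\text{for all }w\in\mathcal C_{N'}(\mathbf s). \tag{12}$$

Let $\Delta=v-cs$. We use Theorem 1 in both directions. Since $\|v\|\le\|F\|\le\Lambda$, the signal $\Delta$ is within $\Lambda/T$ of $\mathcal C_{N'}(\mathbf s)$. Also $cs$ is within $C/T$ of $\mathcal C_N(\mathbf x)$, so the minimality of $v$ gives $\|R-\Delta\|\le\|R\|+C/T$. Squaring and applying (12), we find

$$\|\Delta\|^2\le2\,\mathrm{Re}\langle R,\Delta\rangle+\Lambda/T\le\Lambda\theta\|\Delta\|+\Lambda/T .$$

Hence $\|\Delta\|\le\Lambda\theta$. After normalization, the new error $e'$, measured up to sign, satisfies

$$e'\le\Lambda_1\big(e^2+t^{-1/2}\big)\qquad\text{whenever }e\le1/\Lambda_1. \tag{13}$$

Here $\Lambda_1\ge10$ is a fixed quantity that does not depend on $\varepsilon$ or $L$.

Now set $\varepsilon=1/(10\Lambda_1)$. By Theorem 1, the first projection and normalization give $e\le4\varepsilon+\Lambda/\sqrt t\le1/(2\Lambda_1)$. By (13) this bound is preserved, and each step gives $e'\le e/2+\Lambda_1t^{-1/2}$. All the windows have at least half the initial length. After $\ell$ steps, $e\le C\Lambda_1/\sqrt t$. This proves the next theorem.

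**Theorem 3.** *On $\Omega$, the following holds for every mixture of order $r$ and every window in $[0,T)$ of length $t\ge\Lambda$. Suppose that the initial signal is within $1/(10\Lambda_1)$ of $\pm s_j(\cdot+\tau)$, with $0\le\tau\le2L_0$. Then the final signal satisfies*

$$\sum_k|\mathrm{Re}\,y(k)\mp s_j(k+\tau)|^2\le\Lambda_2:=C\Lambda_1^2$$

*on a window that omits at most $t/10+\ell$ points at each end.*

## 6. Uniform Performance

It remains to cover the whole record. The parameters have been fixed in the order $\Lambda_0$, $L_0$, $N$, $\Lambda_1$, $\varepsilon$, $L$, and all of them (with $1/\varepsilon$ in place of $\varepsilon$) are at most $\Lambda$. Choose an integer $t_0\le\Lambda$ that exceeds a large constant times $(nL)^{60}+\Lambda_2$ and the lower bounds on $t$ used above.

Take any block of at least $t_0$ samples and drop its last $L$ times to obtain a window. Theorems 2 and 3 then estimate all the sources on the middle half of the block, each with total squared error at most $\Lambda_2$.

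Apply this to the blocks $[0,2^it_0)$ with $2^it_0\le T$, then to $[0,T)$, and then to the mirror images of the first blocks in reverse order. There are at most $2\ell+1$ blocks. Their middle halves cover the record except for about $t_0/4$ points at each end. Consecutive middle halves overlap in at least $t_0/9$ points.

Match the outputs of consecutive blocks on an interval of length $t'=\lceil t_0/16\rceil$ at the center of their overlap. For each output of one block, minimize the squared distance over the outputs of the other, over signs, and over relative delays $|p|\le2L_0$. The correct match has squared distance at most $4\Lambda_2$. By (S2), every other match has squared distance at least $t'/2>4\Lambda_2$. All the matches are therefore correct.

Composing them expresses every estimate in the order, signs and delays of the first block. The total shift of each estimate is at most $2L_0$, so the shifted middle halves still cover $[t_0,T-t_0)$. At each of these times use one available estimate, and elsewhere output zero. The total squared error for each source is at most

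$$(2\ell+1)\Lambda_2+Ct_0\ell^2\le\Lambda .$$

The probability that some initialization fails is $O(\ell T^{-5})\le1/T$.

Finally, if $T$ is below the threshold $\Lambda$ assumed so far, output zero. In that case let $\Omega$ be the event that $|s_j(k)|\le C\log(nT)$ for all $j$ and $0\le k<T$. The same bound follows. We have established the main result.

**Theorem 4.** *There are an absolute constant $c$, a constant $C=C(K)$ and a randomized algorithm with the following properties. The algorithm receives $r$, $K$ and the record, and uses at most $C(nrT)^c$ exact real operations. For sources satisfying (1), there is an event $\Omega$ that depends only on the sources and has probability at least $1-1/T$. For every realization in $\Omega$ and every mixture (2) of order $r$ with $\det\mathbf H\not\equiv0$, with probability at least $1-1/T$ over the internal randomness, the outputs satisfy*

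$$\sum_{k=0}^{T-1}\big|y_j(k)-\epsilon_js_{\pi(j)}(k+\tau_j)\big|^2\le C(nr\log T)^c,\qquad j=1,\dots,n. \tag{14}$$

*Here $\pi$ is a permutation, $\epsilon_j=\pm1$, and the delays satisfy $0\le\tau_j\le C(nr\log T)^c$.*

## 7. Examples

**Example 1.** Every filter in the FIR Lie group $\mathcal M(N)$ of [1] has order at most $nN$, so Theorem 4 applies to it. After a common shift of the sources, it also applies to every two-sided FIR mixture whose determinant is not identically zero.

It applies as well to every solution of an ARMA equation

$$\mathbf x(k)+\sum_{i=1}^N\mathbf A_i\mathbf x(k-i)=\sum_{i=0}^N\mathbf B_i\mathbf s(k-i),\qquad \det\sum_i\mathbf B_iz^{-i}\not\equiv0 .$$

Because the initial state is free, this includes noncausal stationary solutions, solutions with unit roots and explosive solutions. Additive polynomial trends and sinusoids of any amplitude are absorbed by additional states.

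If there are more than $n$ sensors and $\mathbf H$ has full column rank, then $n$ Gaussian combinations of the sensors give an invertible square system almost surely. If the sources take values in a known symmetric alphabet with spacing at least $\delta$, then rounding the outputs recovers all but $4C(nr\log T)^c/\delta^2$ symbols of each source.

**Example 2.** Let $n=1$ and $x(k)=s(k)-s(k-1)$, with a Laplace source of unit variance. An FIR demixer with $L$ taps produces a global response with $L+1$ taps that sum to zero. Its mean square error is at least $1/(L+1)$ at every delay. Thus short FIR demixers cannot achieve (14).

This channel also shows that the total error cannot tend to zero, even when the channel is known. Suppose that some estimator has total squared error below $1/400$ with probability above $0.9$, allowing either sign and any delay of at most $T$.

Put $s'=s+\delta$ on $|k|\le2T$, with $\delta=0.1/\sqrt T$. The two sources produce the same record. The Kullback–Leibler divergence between their laws is at most $5T\delta^2=0.05$, so their total variation distance is below $0.16$. With probability above $0.6$, the estimate is then at distance less than $1/20$ from a signed shift of $s$ and also from a signed shift of $s'$. These distances are Euclidean, over $[0,T)$.

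If the signs and delays agree, the two shifted sequences are at distance exactly $1/10$, which is impossible. In all other cases they are at distance at least $\sqrt T$, simultaneously and with probability tending to 1, by Lemma 1. This is a contradiction for large $T$. Hence, for fixed $n$ and $r$, the mean square rate in Theorem 4 is optimal up to a power of $\log T$.

## 8. Conclusion

For independent sources with exponential tails and nonzero kurtoses, all noise-free invertible channels of a given order can be blindly deconvolved in polynomial time with one common error bound. The lack of a group law for two-sided FIR filters does not prevent this. It suffices that a channel changes the space of FIR outputs in few dimensions and changes the complexity of subband demixers by a small amount.

The result concerns a batch algorithm, and we make no such claim for the on-line natural gradient rule of [1]. The exponents obtained here are large, and we have not tested the algorithm numerically. An implementation would need a precision that depends on the channel. With sensor noise of fixed variance no uniform bound is possible, since the channel may be arbitrarily weak. The best dependence on $n$ and $r$, and an on-line rule with the same guarantee, remain to be found.

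## Appendix: Derivation of the Source Estimates

**Proof of Lemma 1.** We use the following inequality for real martingale differences $D_i$ and $\nu\ge2$ [25]:

$$\Big\|\sum_iD_i\Big\|_{L^\nu}^2\le(\nu-1)\sum_i\|D_i\|_{L^\nu}^2. \tag{15}$$

Treat real and imaginary coefficients separately. Order the indices, and split $Y$ into $m!$ sums according to the relative order of $\alpha_1,\dots,\alpha_m$. In each sum, group the terms by their largest index. The groups are martingale differences. Each is the product of a centered factor of $L^\nu$ norm at most $C\nu^4$ and an independent form of order $m-1$. Induction with (15) gives the bound $(C\nu^{9/2})^m|\mathbf c|$. The last assertion follows from Markov's inequality with $\nu$ of the form $\Lambda$. ∎

**Proof of Lemma 2.** The first bound in (S1) follows from (1). The other bounds in (S1), and (S3), are instances of Lemma 1. For (S2), split the times into $L$ residue classes. Within a class the monomials are independent, with $L^\nu$ norms at most $C\nu^8$. By (15), their centered average over $I$ has $L^\nu$ norm at most $C\nu^9\sqrt{L/t}$. There are only $T^{O(1)}$ windows, lengths and monomials, so we may take $\nu=O(\ell)$. ∎

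**Proof of Lemma 5.** Refine each partition so that $z=1$ is a band by itself and every band lies in a quarter circle. There are then at most $N'+5$ bands. Call a band *long* if it has at least $J_0=C(nN'^2\ell^{18})^2$ points, and *short* otherwise.

*Step 1: long bands.* Videnskii's inequality [26, Section 5.1] states the following. A real trigonometric polynomial $Q$ of degree at most $N'$ satisfies

$$\max_{[-\omega,\omega]}|Q'|\le2N'^2\cot(\omega/2)\max_{[-\omega,\omega]}|Q|,$$

provided that $4N'^2>3\tan^2(\omega/2)+1$. This condition holds for $\omega\le\pi/4$.

Apply it to $|q|^2$, where $q$ is a polynomial of degree at most $N'$, on the arc spanned by a long band $J$. Then $|q|^2$ is at least half its maximum on a fraction $1/(16N'^2)$ of the arc. Hence

$$\max_J|q|^2\le CN'^2|J|^{-1}\sum_J|q|^2. \tag{16}$$

Let $q_a$ be a basis of these polynomials that is orthonormal for summation over $J$. Consider the Gram matrix of the functions $q_a\hat s_i$ and $q_a$ on $J$. Its expectation is the identity. Since the Fourier transform is unitary, each entry deviates from its mean by linear or quadratic forms of Lemma 1. By (16), their coefficient norms are at most

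$$\Big(\sum_J|q_aq_b|^2\Big)^{1/2}\le CN'/\sqrt{|J|}.$$

There are $T^{O(1)}$ such entries over all windows and bands, and each matrix has size $(n+1)(N'+1)$. By the choice of $J_0$, outside an event of probability $T^{-3}$, all these Gram matrices are at least $\mathbf I/2$. That is,

$$\sum_J\big(|\mathbf q|^2+|q_0|^2\big)\le2\sum_J|\mathbf q\hat{\mathbf s}+q_0|^2. \tag{17}$$

*Step 2: basic signals.* Let $w\in\mathcal C_{N'}(\mathbf s)$. Define a cyclic filter $\mathbf g$ whose frequency response is $\mathbf q$ on long bands and zero on short bands. Define a signal $h$ by $\hat h=q_0$ on long bands and $\hat h=\hat w$ on short bands. By (17) and Parseval's identity,

$$w=\mathbf g\circledast\mathbf s+h,\qquad |\mathbf g|^2+\|h\|^2\le2\|w\|^2,$$

where $\circledast$ is cyclic convolution on $I$.

For a fixed partition, $\mathbf g$ and $h$ lie in deterministic spaces $\mathcal G$ and $\mathcal H$ of dimension at most $\Lambda$. They are defined by requiring polynomial spectra of degree at most $N'$ on long bands, and, for $\mathcal G$, zero response on short bands. Every $h\in\mathcal H$ satisfies

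$$\max_{I^\circ}|h|\le\Lambda\|h\|. \tag{18}$$

Indeed, a short band contributes at most $\sqrt{J_0}\|h\|$. On a long band, $|\hat h|\le\sqrt t\|h\|$, and the real and imaginary parts of $\hat h$ have $O(N')$ intervals of monotonicity. For $k\in I^\circ$, the sums of $z^{k-k_0}$ over consecutive roots of unity are $O(\ell)$. Summation by parts bounds the contribution of the band by $CN'\ell\|h\|$.

Take the real parts of the filters in $\mathcal G$ and set their coefficient of $s_j$ at lag zero to zero. Choose an orthonormal basis of the resulting real space, and apply its filters to $\mathbf s$. Also choose an orthonormal basis of $\mathrm{Re}\,\mathcal H$. The basic signals are these two families, taken over all partitions, together with the constant 1. Part 1 follows.

The bound (18) holds on $\mathrm{Re}\,\mathcal H$ as well. To see this, note that $\mathrm{Re}\,h$ has a spectrum that is a trigonometric polynomial of degree at most $N'$, or is supported on at most $J_0$ points, on each band of the common refinement of the partition and its reflection. More precisely, a refined band either lies in a short band or its reflection, or carries such a trigonometric polynomial. The proof of (18) then applies to $\mathrm{Re}\,h$ without change.

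*Step 3: estimates.* There are at most $e^\Lambda$ basic signals. Each has the form

$$\varphi(k)=h(k)+\sum_{\alpha\ne(j,k)}G(k,\alpha)s_\alpha$$

with deterministic coefficients. Put $\nu_\varphi(k)^2=h(k)^2+\sum_\alpha G(k,\alpha)^2$. Then $\hat E\nu_\varphi^2=1$, and $\nu_\varphi\le\Lambda$ on $I^\circ$. Lemma 1 bounds the random part of $\varphi(k)$ by $\Lambda$ at every $k$. This gives part 2.

For part 4, expand $\varphi(k)\varphi'(k)$ in the functions $1$, $s_\alpha$, $s_\alpha^2-1$ and $s_\alpha s_\beta$ with $\alpha\ne\beta$. The coefficient norm is at most $C\nu_\varphi(k)\nu_{\varphi'}(k)$, and the index $(j,k)$ does not occur. Multiply by the centered variable $f'(s_j(k))$ and average over $k\in I^\circ$. The result is a sum of four forms of Lemma 1, each with coefficient norm at most $\Lambda/\sqrt t$. There are at most $e^\Lambda$ pairs $(\varphi,\varphi')$, so part 4 follows.

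The first two estimates of part 3 follow in the same way, with the centered factors $s_j(k)$ and $f(s_j(k))-\mu$. The last two are averages of independent centered polynomials of degree at most 4. ∎
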